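\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Lattice Train Schedules from Diagonal Stripes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Trains of a common integer length $\ell$ run at unit speed on non-overlapping
  axis-parallel tracks with endpoints in $\mathbb{Z}^d$, and their departures
  must be delayed so that no two collide at a crossing. De Carufel, Hill,
  Maheshwari, Roy and da Silveira proved that in the plane a maximum delay of
  $1$, $7$ or $6\ell-1$ suffices for $\ell=1$, $\ell=2$ or $\ell\geqslant3$,
  respectively, and that $5$ suffices for $d=3$ and $\ell=1$.

  We give a simpler proof of these bounds. Each train is moved backwards until
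  it lies on prescribed diagonal stripes, and in the plane its sense of travel
  plays no role. The same method shows that a maximum delay of
  $2\cdot3^{d-1}\ell-1$ suffices for all $d\geqslant2$ and all $\ell$, which
  answers their question about longer trains in three dimensions.
\end{abstract}

\section{Introduction}

Ajay, Jana and Roy~\cite{AJR} studied how many vehicles, each with a prescribed
path, can be allowed to travel without colliding, and showed the problem to be
\textsf{NP}-hard even for \textsf{L}-shaped paths. Mitchell and Arkin
(see~\cite{DHMRS}) proposed keeping all the vehicles and postponing their
departures by as little as possible. De Carufel et al.~\cite{DHMRS} took up this
question for identical trains on axis-parallel lattice tracks. They bounded the
delay independently of the network in three settings: in any dimension when all
trains move in positive directions, in the plane, and in three dimensions for
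trains of length $1$. Their planar proof writes down a formula for the delay of a
train in terms of its position, axis and sign, and checks the four combinations
of signs by two different calculations and a symmetry. Their three-dimensional
proof joins a calculation modulo $2$ and another modulo $3$ with the Chinese
Remainder Theorem.

The geometric picture that we use has appeared in work on traffic. In their
hardness proof for unregulated crossings, Dasler and Mount~\cite[Section 3]{DM}
draw a delayed vehicle behind its true position, and observe that two vehicles
heading for a crossing collide when the line joining them has slope $\pm1$.
Lemma~\ref{lem:diagonal} is a quantitative form of that observation. Two
perpendicular one-way flows of pedestrians are also known to arrange themselves
in alternating diagonal stripes; see Cividini et al.~\cite{CAH}. Two-way traffic
calls for stripes along both diagonals. Our point is that a train can reach its
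stripes in the two families one after the other, as long as the second family is
sufficiently coarser than the first.

\subsection{New Results}

We reprove all three upper bounds of~\cite{DHMRS} with the same constants. They
concern the regular networks of Definition~\ref{def:network}, as does everything
below. The main one is the planar bound (Theorem~\ref{thm:2d}), whose proof now
needs neither a formula for the delays nor cases on the signs. The bound for
three dimensions and unit length becomes a short parity argument, which gives
$2d-1$ in dimension $d$ (Theorem~\ref{thm:unit}). Repeating the second step of
the planar proof then gives a bound for every dimension and train length
(Theorem~\ref{thm:all}). For $d=3$ this is $18\ell-1$, which settles the main
question in~\cite[Section 5]{DHMRS}.

Some features of the schedules are due to~\cite{DHMRS}. The schedule for positive
lines (Theorem~\ref{thm:positive}) is theirs up to relabelling the axes, and so is
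the use of parity to separate unit trains of opposite signs. Their planar
formula, once translated into our picture, produces a pattern of the same shape
as ours, so in the plane our contribution is the argument and not a better
schedule. We do not revisit their computer-assisted lower bounds, and our proofs
use no outside results.

\section{Preliminaries}

The first two definitions give the model of~\cite{DHMRS}. We write
$e_0,\ldots,e_{d-1}$ for the standard basis of $\mathbb{R}^d$, and $n\bmod m$ for
the remainder in $\{0,\ldots,m-1\}$.

\begin{definition}\label{def:network}
  A \emph{train line} has a departure point $p\in\mathbb{Z}^d$, an \emph{axis}
  $a\in\{0,\ldots,d-1\}$ and a \emph{sign} $\sigma\in\{1,-1\}$, according to
  which it is positive or negative. Its \emph{track} is the segment from $p$ to
  $p+\sigma n e_a$, for some positive integer $n$. A \emph{regular train network}
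  is a set of lines with non-overlapping tracks, whose trains all have speed $1$
  and the same integer length $\ell\geqslant1$. Two lines \emph{cross} if their
  axes differ and their tracks meet.
\end{definition}

\begin{definition}
  A line that is given a \emph{delay} $t\geqslant0$ has \emph{arrival time}
  $\tau=t+\delta$ at the point $p+\sigma\delta e_a$ of its track, and its train
  occupies that point during the open interval $(\tau;\tau+\ell)$. An assignment
  of delays is a \emph{schedule} if any two crossing lines occupy their common
  point during disjoint intervals, that is, if their arrival times there differ
  by at least $\ell$. The delay of a schedule is the largest delay of a line.
\end{definition}

A train that leaves $t$ units late has the same arrival times as one that leaves
at once from $t$ units further back. We therefore choose positions instead of
delays.

\begin{definition}
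  The \emph{starting point} of a line with delay $t$ is $q=p-\sigma te_a$. To
  \emph{back up} a train by a step of length $m$ is to add $m$ to its delay,
  which is initially $0$. All our steps have integer length.
\end{definition}

Starting points are only a way of recording delays; the tracks do not change.

\begin{lemma}\label{lem:diagonal}
  Let two crossing lines have axes $a,b$, signs $\sigma,\sigma'$, starting points
  $q,q'$ and arrival times $\tau,\tau'$ at the crossing. Then $\Delta=q'-q$
  satisfies
  \begin{equation}\label{eq:delta}
    \Delta=\sigma\tau e_a-\sigma'\tau'e_b .
  \end{equation}
  In particular, the trains do not collide if $|\Delta_a+\Delta_b|\geqslant\ell$
  and $|\Delta_a-\Delta_b|\geqslant\ell$.
\end{lemma}

\begin{proof}
  The crossing point is $q+\sigma\tau e_a=q'+\sigma'\tau'e_b$, which
  gives~\eqref{eq:delta}. Hence the two numbers $|\Delta_a\pm\Delta_b|$ are
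  $|\tau-\tau'|$ and $\tau+\tau'$, in some order.
\end{proof}

\section{Results}

Let $s(q)$ denote the sum of the coordinates of $q$. When all lines are positive,
one family of stripes is enough.

\begin{theorem}[{\cite[Theorem 3.1]{DHMRS}}]\label{thm:positive}
  If all lines of a regular network in dimension $d$ with train length $\ell$ are
  positive, then it can be scheduled with delay at most $d\ell-1$.
\end{theorem}

\begin{proof}
  Back up each train of axis $a$ by at most $d\ell-1$ unit steps, until
  $s(q)\equiv a\ell\pmod{d\ell}$. At a crossing, \eqref{eq:delta} gives
  $\tau-\tau'=s(q')-s(q)$, which is a nonzero multiple of $\ell$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.2]{DHMRS}}]\label{thm:2d}
  Let $M$ be the least multiple of $2\ell$ with $M\geqslant6\ell-4$, so that
  $M=2$ for $\ell=1$, $M=8$ for $\ell=2$ and $M=6\ell$ for $\ell\geqslant3$.
  Every regular network in the plane with train length $\ell$ can be scheduled
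  with delay at most $M-1$.
\end{theorem}

\begin{proof}
  We back up each train until its starting point $(x,y)$ obeys the following
  table (see Figure~\ref{fig:pattern}).
  \[
    \begin{array}{l|c|c}
      & (x+y)\bmod 2\ell & (x-y)\bmod M\\ \hline
      \text{horizontal} & 0 & 0,\ 2,\ \ldots,\ 2\ell-2\\
      \text{vertical} & \ell & 3\ell-2,\ 3\ell,\ \ldots,\ 5\ell-4
    \end{array}
  \]
  In each column, the horizontal values are at cyclic distance at least $\ell$
  from the vertical ones; for the second column this uses
  $M\geqslant(5\ell-4)+\ell$. By Lemma~\ref{lem:diagonal}, there will be no
  collisions.

  At most $2\ell-1$ unit steps make $x+y$ correct. Since $x-y\equiv x+y\pmod2$,
  the list in the second column now consists of $\ell$ consecutive numbers of the
  same parity as $x-y$, so one of them is congruent to $x-y$ modulo $2\ell$. We
  reach it modulo $M$ in fewer than $M/(2\ell)$ steps of length $2\ell$, and
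  these steps keep $x+y$ correct. The delay is at most
  $(2\ell-1)+(M-2\ell)=M-1$.
\end{proof}

\begin{figure}[ht]
  \[
    \begin{array}{cccccccc}
      \cdot & H & \cdot & V & \cdot & \cdot & \cdot & \cdot\\
      \cdot & \cdot & \cdot & \cdot & V & \cdot & H & \cdot\\
      \cdot & V & \cdot & \cdot & \cdot & \cdot & \cdot & H\\
      \cdot & \cdot & V & \cdot & H & \cdot & \cdot & \cdot\\
      \cdot & \cdot & \cdot & \cdot & \cdot & H & \cdot & V\\
      V & \cdot & H & \cdot & \cdot & \cdot & \cdot & \cdot\\
      \cdot & \cdot & \cdot & H & \cdot & V & \cdot & \cdot\\
      H & \cdot & \cdot & \cdot & \cdot & \cdot & V & \cdot
    \end{array}
  \]
  \caption{\label{fig:pattern}One period of the permitted starting points for
  $\ell=2$, with the origin at the lower left. A horizontal train backs up to an
  $H$ and a vertical train to a $V$, whichever way it faces.}
\end{figure}

\begin{theorem}\label{thm:unit}
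  Every regular network in dimension $d$ with train length $1$ can be scheduled
  with delay at most $2d-1$. For $d=3$ this is the bound $5$
  of~\cite[Theorem 3.3]{DHMRS}.
\end{theorem}

\begin{proof}
  Back up each train of axis $a$ by at most $2d-1$ unit steps, until
  $s(q)\bmod2d$ is $2a$ for a positive line and $2a+1$ for a negative one.
  Arrival times at crossings are integers, so a collision means $\tau=\tau'$.
  By~\eqref{eq:delta}, $s(q')-s(q)=(\sigma-\sigma')\tau$ is then even, which by
  our rule forces $\sigma=\sigma'$. But then $s(q')=s(q)$, so the two lines have
  the same axis and do not cross.
\end{proof}

\section{Longer Trains in Higher Dimensions}

The planar proof corrects $x-y$ with steps that do not disturb $x+y$ modulo
$2\ell$. Further families of stripes can be added in the same way, each one
tripling the period.

\begin{theorem}\label{thm:all}
  Every regular network in dimension $d\geqslant2$ with train length $\ell$ can
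  be scheduled with delay at most $2\cdot3^{d-1}\ell-1$.
\end{theorem}

\begin{proof}
  For $0\leqslant k<d$, let $w_k=3^k\ell$ and
  \[ f_k(q)=q_0+\cdots+q_k-q_{k+1}-\cdots-q_{d-1}. \]
  Condition $k$ on the starting point $q$ of a line is
  \[
    f_k(q)\bmod 2w_k\in
    \begin{cases}
      \{0,\ldots,w_k-\ell\} & \text{if the line has axis $k$,}\\
      \{w_k,\ldots,2w_k-\ell\} & \text{otherwise.}
    \end{cases}
  \]
  The two ranges are at cyclic distance $\ell$. If two crossing lines with axes
  $a<b$ satisfy all the conditions, then $|f_a(\Delta)|\geqslant\ell$ and
  $|f_b(\Delta)|\geqslant\ell$. By~\eqref{eq:delta},
  $f_a(\Delta)=\Delta_a-\Delta_b$ and $f_b(\Delta)=\Delta_a+\Delta_b$, so
  Lemma~\ref{lem:diagonal} rules out a collision.

  We show by induction that a line can meet conditions $0,\ldots,k$ with delay at
  most $2w_k-1$. For $k=0$, use unit steps. For $k\geqslant1$, use steps of length
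  $2w_{k-1}$, which preserve the earlier conditions. They move $f_k(q)$ in a fixed
  direction by a third of the modulus $2w_k$ each time. The required range has
  more than $w_k-\ell\geqslant2w_{k-1}$ consecutive elements, so it is reached
  within two steps. The delay is then at most $(2w_{k-1}-1)+4w_{k-1}=2w_k-1$.
\end{proof}

For large $d$, fewer conditions suffice. The induction works for any list of $n$
linear forms with coefficients $\pm1$, with any division of the axes between the
two ranges for each form, and gives delay at most $2\cdot3^{n-1}\ell-1$. Let
$\beta_j(i)$ be the $j$-th binary digit of $i$. For each
$0\leqslant j<\lceil\log_2d\rceil$, put the two forms $\sum_iq_i$ and
$\sum_i(-1)^{\beta_j(i)}q_i$ on the list, and for both divide the axes according
to $\beta_j$. Distinct axes $a,b$ differ in some digit, and the two forms for that
digit give $|\Delta_a\pm\Delta_b|\geqslant\ell$. Thus $n=2\lceil\log_2d\rceil$ is
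enough, and the delay can be kept below $6d^{\log_29}\ell$.

\section{Open Problems}

Theorems~\ref{thm:positive} and~\ref{thm:unit} give delay $O(d\ell)$ when all
lines are positive or $\ell=1$. We do not know whether this order of growth is
enough for all regular networks. We also do not know how far the
three-dimensional bound $18\ell-1$ is from the best possible for
$\ell\geqslant2$.

\end{document}
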